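# The Value of Knowing the Stabilized Weights in General Treatment Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing the propensity score does not lower the efficiency bound for the average treatment effect. This paper asks whether the same holds for the stabilized weights of the general treatment model, and finds that it does not. We first derive the bound when each observation carries its true weight. The part of the influence function spanned by the canonical functions of treatment and covariates drops out, and under completeness only outcome noise remains. We then give closed-form weights that attain this bound for a general loss, without smoothness of the weights or of the outcome regression. Finally, we determine the local minimax risk of the average effect at sample size $N$, up to constants and a term of order $N^{-2}$. With weights of smoothness $s$ in dimension $d$, canonical correlations above $N^{-s/d}$ can be exploited and those below cannot.

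## 1 Introduction

The value of knowing the assignment mechanism is a long-standing theme in the treatment effect literature. For a binary treatment, Hahn (1998) shows that a known propensity score leaves the bound for the average effect unchanged. Hirano, Imbens and Ridder (2003) show that weighting by an estimated score attains this bound, while weighting by the true score generally does not. A known score does help for the effect on the treated, which Frölich (2004) traces to better estimation of the relevant covariate distribution.

For general treatments, the role of the score is taken by the *stabilized weight* of Robins, Hernán and Brumback (2000). Ai, Linton, Motegi and Zhang (2018), henceforth ALMZ, compute the efficiency bound under a general loss and attain it with estimated weights. They also show that, when the effect function is correctly specified, plugging in the true weights is no better and typically worse. Sengupta and Imai (2026) find a similar advantage of balancing for stochastic interventions. Chen and Xie (2025) prove that all regular asymptotically linear estimators in the ALMZ model have the same variance. These results may suggest that the true weights have nothing to add.

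We know of no study that computes the bound when the stabilized weights are known. The closest work concerns other side information about a bivariate law. Bickel, Ritov and Wellner (1991) treat known marginals, and Liu, Mehta, Pal and Harchaoui (2024) express the resulting gain through the singular values of the conditional mean operator. Segers, van den Akker and Werker (2008) show that a known smooth copula improves on the empirical marginals, at the same rate. Einmahl and van den Akker (2011) construct a nonsmooth copula that allows a faster rate. A stabilized weight is different information: it is the reciprocal of the copula density composed with the unknown marginals.

Our aim is to measure what this information is worth. A known weight function imposes linear equations on both marginals, and for a continuous treatment these can determine the marginals completely. We show that the $N$ sample values of the weight suffice to exploit the equations. The resulting bound lies below that of ALMZ, and it coincides with theirs for all outcome distributions only when treatment and covariates are independent. Because the equations are ill-posed, we also ask how much of the gain is available at a given sample size. We answer with upper and lower risk bounds that hold design by design, with no condition on the decay of the canonical correlations.

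Section 2 fixes the framework and Section 3 gives the bound. Section 4 constructs the estimator, whose limit distribution and variance estimate are given in Sections 5 and 6. Section 7 treats the minimax risk and Section 8 concludes. The proofs are collected in the Appendix.

## 2 Basic framework and notation

Let $T\in\mathbb R$ be a discrete, continuous or mixed treatment, $X\in\mathbb R^r$ the covariates, $Y^*(t)$ the potential outcomes, and $Y=Y^*(T)$. Write
$$\pi_0=\frac{d(F_T\otimes F_X)}{dF_{T,X}},\qquad \kappa=1/\pi_0,\qquad W=\pi_0(T,X).$$
We observe $N$ independent copies of $(Y,T,X,W)$. The function $\pi_0$ is unknown away from the sample points. Such data arise when an agency that holds a census and knows the assignment rule releases a sample with a column of weights.

**Assumption 2.1.** *$Y^*(t)\perp T\mid X$ for every $t$. The weight $\pi_0$ exists, is bounded, and is bounded away from zero.*

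For a convex loss $L$ with right derivative $L'$, the parameter is
$$\beta_0=\arg\min_{\beta\in\Theta}\int E[L(Y^*(t)-g(t;\beta))]\,dF_T(t)=\arg\min_{\beta\in\Theta}E[WL(Y-g(T;\beta))].$$
As in the bound of ALMZ, $g$ need not be correctly specified. Put
$$\ell_\beta=L'(Y-g(T;\beta))\nabla_\beta g(T;\beta),\qquad M(\beta)=E[W\ell_\beta].$$

**Assumption 2.2.**

1. *$\Theta\subset\mathbb R^p$ is compact and convex. The criterion is finite, and $\beta_0$ is its unique minimizer and is interior.*
2. *$g$ is continuously differentiable in $\beta$, and $g$ and $\nabla_\beta g$ are bounded.*
3. *$E\sup_\beta\|\ell_\beta\|^2<\infty$. For some $C,\gamma>0$ and all $\beta\in\Theta$, $\delta>0$, we have $E\sup_{\|\beta'-\beta\|\le\delta}\|\ell_{\beta'}-\ell_\beta\|^2\le C\delta^{2\gamma}$.*
4. *$M$ is differentiable at $\beta_0$, and $H_0=-\nabla M(\beta_0)$ is symmetric positive definite.*

These conditions parallel those of ALMZ and cover mean, quantile and asymmetric least squares effects. Define
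$$\phi=W\ell_{\beta_0},\quad h=E[\phi\mid T,X],\quad h_T=E[h\mid T],\quad h_X=E[h\mid X],\quad \Omega=\operatorname{Var}(\phi-h).$$
The bound of ALMZ and the variance of their plug-in estimator with true weights are
$$V_{eff}=H_0^{-1}\{\Omega+\operatorname{Var}(h_T+h_X)\}H_0^{-1},\qquad V_{ineff}=H_0^{-1}\{\Omega+\operatorname{Var}(h)\}H_0^{-1}.$$

Let $A:L^2(F_X)\to L^2(F_T)$ be the conditional mean operator $Av(t)=\int\kappa(t,x)v(x)\,dF_X(x)$. It is Hilbert–Schmidt and fixes constants. Its other nonzero singular values $\rho_1\ge\rho_2\ge\cdots$ are the *canonical correlations*, with orthonormal canonical functions $u_k(T)$ and $v_k(X)$. Cauchy–Schwarz with the kernel $\kappa-\operatorname{ess\,inf}\kappa$ gives $\rho_1<1$. Under independence the list is empty and we set $\rho_1=0$.

Let $\mathcal N_T=\ker A^*$ and $\mathcal N_X=\ker A$, and expand
$$h_T=h_T^\circ+\sum_ka_ku_k,\qquad h_X=h_X^\circ+\sum_kb_kv_k,$$
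where the components of $h_T^\circ$ and $h_X^\circ$ lie in $\mathcal N_T$ and $\mathcal N_X$. We call the design *complete* if both spaces are trivial. Unlabelled norms of functions are $L^2$ norms.

## 3 Efficiency bound

Since $\kappa$ is a density with respect to the product of its own marginals,
$$\int\kappa(t,x)\,dF_X(x)=1,\qquad \int\kappa(t,x)\,dF_T(t)=1\quad\text{a.e.}\tag{3.1}$$
For given $\kappa$ these are linear equations in $F_X$ and $F_T$. They leave the marginals free to move only along $\mathcal N_X$ and $\mathcal N_T$.

The model consists of the laws of $(Y,T,X,W)$ under which $W$ is that law's own stabilized weight. We use paths that are differentiable in quadratic mean and along which $W$ and $E\sup_\beta\|\ell_\beta\|^2$ stay bounded.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the efficient influence function of $\beta_0$ is $H_0^{-1}\phi_*$, where*
$$\phi_*=\phi-h+h_T^\circ+h_X^\circ.$$
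*The efficiency bound is therefore*
$$V_*=H_0^{-1}\{\Omega+\operatorname{Var}(h_T^\circ)+\operatorname{Var}(h_X^\circ)\}H_0^{-1}.$$
*If bounded functions are dense in $\mathcal N_T$ and $\mathcal N_X$, the bound remains $V_*$ when the whole function $\pi_0$ is known.*

The proof is in Appendix A.2. In a complete design $V_*=H_0^{-1}\Omega H_0^{-1}$, so the column of weights is worth as much as knowing the joint law of $(T,X)$. The next result, proved in Appendix A.3, compares the three variances.

**Proposition 3.2.** *Under the same assumptions:*

1. *$V_*\le V_{ineff}$, and*
$$V_{eff}-V_*=H_0^{-1}\sum_k\{a_ka_k^\top+b_kb_k^\top+\rho_k(a_kb_k^\top+b_ka_k^\top)\}H_0^{-1}\ge0.$$
*This difference is zero if and only if all $a_k$ and $b_k$ vanish.*
2. *$V_{eff}\le(1+\rho_1)^2V_{ineff}$.*
3. *Whenever $T$ and $X$ are dependent, there is an outcome for which, with $L(v)=v^2/2$ and $g=\beta$, we have $V_*=0$ and $V_{eff}=(1+\rho_1)^2V_{ineff}>0$.*

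The ranking $V_{eff}\le V_{ineff}$, which ALMZ prove under correct specification, can thus reverse without it, by a factor approaching four.

**Binary treatment.** Let $e(X)$ be a nonconstant propensity score. The only canonical function of $X$ is the standardized $e(X)$. Hahn's bound for the average treatment effect falls by
$$\frac{\operatorname{Cov}\{Y^*(1)-Y^*(0),e(X)\}^2}{\operatorname{Var}e(X)}=\frac{P(T=1)^2(\mathrm{ATT}-\mathrm{ATE})^2}{\operatorname{Var}e(X)},$$
where ATT is the effect on the treated.

**Continuous treatment.** Let $T$ given $X$ have density proportional to $e^{t\iota(X)}$ on $[0,1]$, where $\iota(X)$ is bounded and has infinite support. Analyticity and uniqueness of Laplace transforms give $\mathcal N_T=\{0\}$ and $\mathcal N_X=\{v:E[v\mid\iota(X)]=0\}$. Hence $h_T$ and $E[h\mid\iota(X)]$ disappear from the influence function. For scalar $X$ and $\iota(x)=cx$, the design is complete for every $c\ne0$, however small.

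Completeness is also possible for any $r$ (compare Andrews, 2017). Take uniform marginals and $\kappa=1+\sum_k\rho_ku_kv_k$, where $u_k$ and $v_k$ enumerate the nonconstant cosine basis functions and $\rho_k>0$ is small and decays quickly.

## 4 Efficient estimation

Let $\Phi_T(t)$ and $\Phi_X(x)$ be measurable maps into the unit balls of separable Hilbert spaces. The balancing restriction reads
$$E[W\,\Phi_T\otimes\Phi_X]=E[\Phi_T]\otimes E[\Phi_X].\tag{4.1}$$
ALMZ solve its sample analogue for the weights, holding the right side at the empirical marginals. Their estimator therefore inherits the sampling error of those marginals.

We keep the weights and instead give observation $i$ mass $q_i/N$ on both sides. Linearizing (4.1) then leads to the equations $\sum_iq_i\hat Z_i=0$, where
$$\hat Z_i=W_i\Phi_T(T_i)\otimes\Phi_X(X_i)-\Phi_T(T_i)\otimes\bar\Phi_X-\bar\Phi_T\otimes\Phi_X(X_i)+\bar\Phi_T\otimes\bar\Phi_X$$
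and bars denote sample means. For $\lambda>0$, let $q$ minimize
$$\frac1N\sum_i(q_i-1)^2+\frac1\lambda\Big\|\frac1N\sum_iq_i\hat Z_i\Big\|^2.\tag{4.2}$$
With $\mathbf G_{ij}=\langle\hat Z_i,\hat Z_j\rangle$ and $\mathbf R=N\lambda(\mathbf G+N\lambda I)^{-1}$, the solution is $q=\mathbf R\mathbf 1$. The estimator is
$$\hat\beta=\arg\min_{\beta\in\Theta}\sum_iq_iW_i\,L(Y_i-g(T_i;\beta)).$$

**Remarks:**

1. The vector $q$ does not involve the outcome, so one set of weights serves every outcome, loss and effect function.
2. Problem (4.2) is a penalized version of survey calibration (Deville and Särndal, 1992). It is also a kernel control variate method in the sense of Oates, Girolami and Chopin (2017).

## 5 Large sample properties

Two further conditions are needed.

**Assumption 5.1.** *The functions $\langle y,\Phi_T(\cdot)\rangle$ are dense in $L^2(F_T)$, and the functions $\langle y,\Phi_X(\cdot)\rangle$ are dense in $L^2(F_X)$.*

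**Assumption 5.2.** *$\lambda\to0$, $N\lambda^4\to\infty$ and $N^\gamma\lambda^{1+\gamma}\to\infty$.*

Assumption 5.1 holds for Gaussian kernel features under every distribution (Steinwart and Christmann, 2008, Theorem 4.63). Assumption 5.2 holds for $\lambda=1/\log N$, and for $\lambda=N^{-1/5}$ when $\gamma\ge1/2$. Neither restricts the smoothness of $\pi_0$ or $h$, and the analyst need not know whether the design is complete.

**Theorem 5.3.** *Suppose that Assumptions 2.1, 2.2, 5.1 and 5.2 hold. Then $\max_i|q_i-1|\to0$ in probability, and*
$$\sqrt N(\hat\beta-\beta_0)=\frac1{\sqrt N}\sum_iH_0^{-1}\phi_{*,i}+o_P(1)\xrightarrow{d}\mathcal N(0,V_*).$$
*Hence $\hat\beta$ is regular and attains the bound of Theorem 3.1.*

The proof is in Appendix A.4.

## 6 Variance estimation

The matrix $\mathbf R$ also estimates the influence function. Let $\hat{\boldsymbol\phi}$ be the $N\times p$ matrix with rows $W_i\ell_{\hat\beta}(Y_i,T_i)^\top$. Let $\hat H$ be any consistent estimator of $H_0$.

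**Theorem 6.1.** *Under the conditions of Theorem 5.3, $\hat H^{-1}(N^{-1}\hat{\boldsymbol\phi}^\top\mathbf R^2\hat{\boldsymbol\phi})\hat H^{-1}\to V_*$ in probability.*

The proof is also in Appendix A.4.

## 7 Minimax estimation of the average effect

The bound $V_*$ treats every nonzero canonical correlation alike, which a finite sample cannot do. We quantify this for the average effect
$$\psi=E[WY]=\iint\mu\,dF_T\,dF_X,\qquad \mu(t,x)=E[Y\mid T=t,X=x].$$
Here $h_T=\int\mu\,dF_X-\psi$ and $h_X=\int\mu\,dF_T-\psi$.

Let $d=r+1$, $s>0$ and $\sigma\in[0,1]$. The norm $\|\cdot\|_{C^s}$ controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant of the highest ones, with exponent $s+1-\lceil s\rceil$.

**Assumption 7.1.** *$(T,X)\in[0,1]^d$ has marginal densities $f_T,f_X$ with values in $[1/B,B]$. Moreover $\kappa\ge1/B$, $\|\kappa\|_{C^s}\le B$, $\|\mu\|_{C^s}\le B$ and $\operatorname{Var}(Y\mid T,X)\le\sigma^2$.*

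Call this class $\mathcal P(s,B,\sigma)$. The marginal densities may be arbitrarily rough. Put $\tau=N^{-s/d}$ and
$$\mathcal D_N(P)=\|h_T^\circ\|^2+\|h_X^\circ\|^2+\sum_k\frac{\tau^2}{\tau^2+\rho_k^2}\,(a_k^2+b_k^2).\tag{7.1}$$
Let $\mathcal I(P)$ be the squared distance in $L^2(F_T\otimes F_X)$ from $\mu$ to the additive functions $f_1(t)+f_2(x)$.

**Theorem 7.2.** *For $N\ge8$ there is an estimator $\hat\psi$, depending only on $s$ and $B$, that is unbiased under every $P\in\mathcal P(s,B,\sigma)$ and satisfies*
$$\operatorname{Var}_P\hat\psi\le C\Big\{\frac{\sigma^2+\mathcal D_N(P)+\tau^2}{N}+\frac{\mathcal I(P)}{N^2}\Big\},\qquad C=C(s,d,B).$$

The estimator is constructed in Appendices A.5 and A.6. For the converse, fix $P_0$ and let $\mathcal U_N$ be the set of $P\in\mathcal P(s,B,\sigma)$ such that:

- $\|\kappa-\kappa_0\|_\infty\le\tau$;
- $\mu-\mu_0$ is uniformly within $\tau$ of a constant;
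- each marginal density is within Lebesgue $L^2$ distance $N^{-1/2}$ of its counterpart under $P_0$.

**Theorem 7.3.** *Let $P_0\in\mathcal P(s,B/2,\sigma)$ satisfy $\|h_T\|^2+\|h_X\|^2\ge\eta>0$. There are positive constants $c,C,N_0$, depending only on $(s,d,B,\eta)$, such that for $N\ge N_0$,*
$$c\,\frac{\sigma^2+\mathcal D_N(P_0)}N\ \le\ \inf_{\tilde\psi}\sup_{P\in\mathcal U_N}E_P(\tilde\psi-\psi)^2\ \le\ C\Big\{\frac{\sigma^2+\mathcal D_N(P_0)}N+\frac{\mathcal I(P_0)}{N^2}\Big\}.$$
*The infimum is over all estimators, including those that know $P_0$. The upper bound is achieved by $\hat\psi$, which does not know $P_0$.*

The proof is in Appendix A.7. Since $\mathcal D_N(P_0)\ge\eta\tau^2/2$, the two sides match whenever $s\le d/2$. They also match for every $s$ when $\mu_0$ is additive. We have not determined whether the term $\mathcal I/N^2$ is needed in the remaining cases.

The constants are uniform in $\sigma$, so the case $\sigma=0$ isolates the cost of not knowing the marginals. In every complete design this cost is $o(1/N)$.

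For an example, let $d=2$, take uniform marginals, and put $\varphi_k=\sqrt2\cos(k\pi\,\cdot)$. Set
$$\kappa=1+c\sum_kk^{-\nu}\varphi_k(t)\varphi_k(x),\qquad \mu=\sum_kk^{-\alpha}\{\varphi_k(t)+\varphi_k(x)\},$$
with $c>0$ small, $\alpha,\nu>s+1$ and $2\alpha-1<2\nu$. Then $\mathcal D_N\asymp\tau^{(2\alpha-1)/\nu}$, and at $\sigma=0$ the minimax risk has exact order $N^{-1-s(2\alpha-1)/(2\nu)}$.

## 8 Conclusions

Stabilized weights carry information about the marginal distributions of treatment and covariates. We have computed the efficiency bound that results, attained it by a closed-form recalibration, and identified $N^{-s/d}$ as the size below which a canonical correlation is of no use.

Two limitations remain. The theory requires exact weights, so rounded or estimated weights need a separate analysis. The estimator of Section 7 is designed for its rate and splits the sample, and we do not know whether the estimator of Section 4 can be tuned to achieve that rate.

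## A Appendix

### A.1 Two lemmas

Let $L_0^2$ be the mean-zero functions in $L^2(F_{T,X})$. On it define the self-adjoint operator $Sf=E[f\mid T]+E[f\mid X]$.

**Lemma A.1.** *$\ker(I-S)$ is the orthogonal sum $\mathcal N_T\oplus\mathcal N_X$.*

*Proof.* Orthogonality and the inclusion of the sum in the kernel are immediate. Conversely, let $f=E[f\mid T]+E[f\mid X]$. Conditioning on $T$ gives $E[E[f\mid X]\mid T]=0$, so $E[f\mid X]\in\mathcal N_X$. By symmetry $E[f\mid T]\in\mathcal N_T$. ∎

Write $\theta=\beta-\beta_0$. The loss is absolutely continuous along segments. Every criterion $Q_n$ below therefore satisfies
$$Q_n(\beta)-Q_n(\beta_0)=-\int_0^1M_n(\beta_0+t\theta)^\top\theta\,dt,$$
where $M_n(\beta)$ is the corresponding average of $W\ell_\beta$.

**Lemma A.2.** *Let $r_n\le R_n\to0$ and $\Xi_n=O(r_n)$. Suppose that $\sup_\Theta\|M_n-M\|=O(R_n)$ and, for each $C$,*
$$\sup_{\|\theta\|\le CR_n}\|M_n-M-\Xi_n\|=o(r_n).$$
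*Then every minimizer of $Q_n$ satisfies $\theta_n=H_0^{-1}\Xi_n+o(r_n)$. The same holds with stochastic orders.*

*Proof.* By Assumption 2.2, the population criterion exceeds its minimum by at least $c\|\theta\|^2$ on $\Theta$. Hence $\theta_n=O(R_n)$. On balls of that order,
$$Q_n(\beta)-Q_n(\beta_0)=\tfrac12\theta^\top H_0\theta-\theta^\top\Xi_n+o(r_n\|\theta\|+\|\theta\|^2).$$
Comparison with $\theta=0$ gives $\theta_n=O(r_n)$. Comparison with $\theta=H_0^{-1}\Xi_n$ then gives the claim. ∎

### A.2 Proof of Theorem 3.1

*Step 1: the pathwise derivative.* Let $P_\epsilon$ be a path with score $\zeta$. Let $F$ be an envelope whose second moment is bounded along the path. Uniformly over $|f|\le F$,
$$(E_\epsilon-E)f=\int f(\sqrt{dP_\epsilon}+\sqrt{dP})(\sqrt{dP_\epsilon}-\sqrt{dP})=\epsilon E[\zeta f]+o(\epsilon).\tag{A.1}$$
Indeed, Cauchy–Schwarz lets us replace the last factor by $\frac12\epsilon\zeta\sqrt{dP}$. The remaining integral $\int f\zeta\sqrt{dP}(\sqrt{dP_\epsilon}-\sqrt{dP})$ is $O(K\epsilon)$ on $\{F\le K\}$ and $O(\|\zeta1_{F>K}\|)$ elsewhere, so it tends to zero. Lemma A.2 now gives
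$$\beta(P_\epsilon)-\beta_0=\epsilon H_0^{-1}E[\zeta\phi]+o(\epsilon).$$

*Step 2: restrictions on scores.* For bounded $f=f_1(T)f_2(X)$, every law in the model satisfies $E_\epsilon[Wf]=E_\epsilon[f_1]E_\epsilon[f_2]$. Also $E[Wf\mid T]=f_1E[f_2]$ and $E[Wf\mid X]=E[f_1]f_2$. Differentiating by (A.1) yields
$$E[\zeta\,(I-S)(Wf-E[Wf])]=0.$$
The functions $Wf-E[Wf]$ span a dense subspace of $L_0^2$. By Lemma A.1, every score lies in
$$\mathcal S=\{\zeta_Y:E[\zeta_Y\mid T,X]=0\}\oplus\mathcal N_T\oplus\mathcal N_X.$$

*Step 3: construction of paths.* Take a bounded $\zeta_Y$, $u\in\mathcal N_T$ and $v\in\mathcal N_X$. If $u$ and $v$ are bounded, let
$$dP_\epsilon=(1+\epsilon\zeta_Y)(1+\epsilon u)(1+\epsilon v)\,dP.$$
By (3.1) its marginals are $(1+\epsilon u)F_T$ and $(1+\epsilon v)F_X$. Its weight function is therefore exactly $\pi_0$.

For general $u,v$ we modify the law on a negligible set. Put
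$$B_X=\{|\epsilon v|>1/2\},\qquad e_X=\int_{B_X}(1+|\epsilon v|)\,dF_X=o(\epsilon^2),\qquad G_X^*=(1+\epsilon v)F_X.$$
Let $G_X$ be the normalized restriction of $G_X^*$ to $B_X^c$, so that $\|G_X-G_X^*\|_{TV}\le2e_X$. With $\delta_X=4(1+\|\kappa-1\|_\infty)e_X$, define
$$F_X^\epsilon=(1-\delta_X)G_X+\delta_XF_X(\cdot\mid B_X).$$
Let $\mathcal E_X$ replace the values of a function $f$ on $B_X$ by $-\delta_X^{-1}(1-\delta_X)\int f\,dG_X$. If $B_X$ is null, take $F_X^\epsilon=G_X^*$ and let $\mathcal E_X$ be the identity. Make the same definitions for $T$ and set
$$\kappa_\epsilon=1+\mathcal E_T\mathcal E_X(\kappa-1).$$

By construction, $\kappa_\epsilon$ satisfies (3.1) for $F_T^\epsilon$ and $F_X^\epsilon$. It equals $\kappa$ outside the exceptional set $\{t\in B_T\}\cup\{x\in B_X\}$. The function $\kappa-1$ integrates to zero against $G_X^*$ and against $G_T^*$. We may thus replace $G$ by $G-G^*$ in the integrals above, which shows that $|\kappa_\epsilon-1|\le1/2$ on the exceptional set.

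Draw $(T,X)$ from $\kappa_\epsilon\,d(F_T^\epsilon\otimes F_X^\epsilon)$. Set $Y=0$ on the exceptional set, and elsewhere tilt its conditional law by $1+\epsilon\zeta_Y$. The exceptional set has probability $o(\epsilon^2)$ under both laws. Outside it $W$ is unchanged, and the likelihood ratio is bounded and equals
$$(1+o(\epsilon^2))(1+\epsilon\zeta_Y)(1+\epsilon u)(1+\epsilon v).$$
By dominated convergence this is an admissible path with score $\zeta_Y+u+v$.

*Step 4: projection.* These scores form a dense linear subspace of $\mathcal S$. The efficient influence function is thus the projection of $H_0^{-1}\phi$ on $\mathcal S$, which is $H_0^{-1}\phi_*$. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), the limit law of any regular estimator is $\mathcal N(0,V_*)$ convolved with another law.

The model with $\pi_0$ known is a submodel containing the bounded paths of Step 3. Under the density condition it has the same tangent space. ∎

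### A.3 Proof of Proposition 3.2

The function $h_T^\circ+h_X^\circ$ is the projection on $\mathcal N_T\oplus\mathcal N_X$ of both $h$ and $h_T+h_X$. Part 1 follows from Pythagoras' theorem, $E[u_jv_k]=\rho_k1_{j=k}$ and $\rho_1<1$.

For part 2, replace $h$ by any linear combination of its components. Then
$$\|Sh\|^2\le(1+\rho_1)(\|h_T\|^2+\|h_X\|^2)=(1+\rho_1)\langle h,Sh\rangle,$$
so $\|Sh\|\le(1+\rho_1)\|h\|$.

For part 3, take $Y^*(t)=\kappa(t,X)\{u_1(t)+v_1(X)\}$. Then $\beta_0=0$, $\Omega=0$, $h=u_1+v_1$ and $Sh=(1+\rho_1)h$. ∎

### A.4 Proofs of Theorems 5.3 and 6.1

Write $\mathbb P_N$ for the sample mean, and treat the components of $\phi$ separately. Define $Z$ like $\hat Z$, with population means in place of sample means. It is bounded and has mean zero. Let $Jy=\langle y,Z\rangle\in L^2(P)$ and $\Sigma=J^*J$.

For $f=\langle y,\Phi_T\otimes\Phi_X\rangle$ we have $Jy=(I-S)(Wf-E[Wf])$. By Assumption 5.1 and Lemma A.1, the closure of the range of $J$ is the orthogonal complement of $\mathcal N_T\oplus\mathcal N_X$ in $L_0^2$. The spectral theorem gives
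$$\phi_\lambda:=J(\Sigma+\lambda)^{-1}J^*\phi\longrightarrow\phi-\phi_*\quad\text{in }L^2.\tag{A.2}$$

Let $\hat\Sigma=\mathbb P_N[\hat Z\otimes\hat Z]$. The first order condition of (4.2) gives
$$q_i=1-\langle\hat Z_i,\hat y\rangle,\qquad\hat y=(\hat\Sigma+\lambda)^{-1}\mathbb P_N\hat Z.$$
By Chebyshev's inequality in Hilbert space, the quantities
$$\|\mathbb P_NZ\|,\quad\max_i\|\hat Z_i-Z_i\|,\quad\|\hat\Sigma-\Sigma\|,\quad\|\mathbb P_N[\phi\hat Z]-E[\phi Z]\|$$
are all $O_P(N^{-1/2})$. Moreover,
$$\mathbb P_N(\hat Z-Z)=-(\bar\Phi_T-E\Phi_T)\otimes(\bar\Phi_X-E\Phi_X)=O_P(N^{-1}).$$
Hence $\max_i|q_i-1|=O_P(\lambda^{-1}N^{-1/2})=o_P(1)$. The resolvent identity gives $\hat y=(\Sigma+\lambda)^{-1}\mathbb P_NZ+O_P(\lambda^{-2}N^{-1})$. Together with (A.2) and Assumption 5.2, this yields
$$\Xi_N:=\mathbb P_N[q\phi]=\mathbb P_N[\phi-\phi_\lambda]+O_P(\lambda^{-2}N^{-1})=\mathbb P_N\phi_*+o_P(N^{-1/2}).$$

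Put $R_N=(\lambda N)^{-1/2}$ and $M_N(\beta)=\mathbb P_N[qW\ell_\beta]$. Evaluating (4.2) at $q=\mathbf 1$ shows that $\mathbb P_N(q-1)^2=O_P(R_N^2)$. By Assumption 2.2(3), the class $\{W\ell_\beta\}$ has polynomial $L^2$ bracketing numbers, so it is Donsker (van der Vaart, 1998, Theorem 19.5). Thus $\sup_\Theta\|M_N-M\|=O_P(R_N)$.

Uniformly over $\|\theta\|\le CR_N$,
$$M_N-M-\Xi_N=(\mathbb P_N-E)[W\ell_\beta-\phi]+\mathbb P_N[(q-1)(W\ell_\beta-\phi)]=o_P(N^{-1/2})+O_P(R_N^{1+\gamma}).$$
The last term is $o_P(N^{-1/2})$ by Assumption 5.2. Lemma A.2 gives the expansion in Theorem 5.3. An estimator that is asymptotically linear in the efficient influence function is regular (van der Vaart, 1998, Lemma 25.23).

For Theorem 6.1, note that $\|\mathbf R\|\le1$. Replacing $\hat\beta$ by $\beta_0$ therefore changes $\mathbf R\hat{\boldsymbol\phi}$ by $o_P(1)$ in empirical $L^2$ norm. Uniformly in $i$,
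$$(\mathbf R\boldsymbol\phi)_i=\phi_i-\langle\hat Z_i,(\hat\Sigma+\lambda)^{-1}\mathbb P_N[\phi\hat Z]\rangle=\phi_i-\phi_{\lambda,i}+O_P(\lambda^{-2}N^{-1/2}).$$
Now apply (A.2), Markov's inequality and the law of large numbers. ∎

### A.5 Estimation of the marginals

From here on, "polynomial" means a polynomial of degree less than $s$. Write $d_T=1$ and $d_X=r$. We use only $d_T,d_X\ge1$, so every argument is symmetric in $T$ and $X$.

For $b\in L^2(F_X)$ define
$$D_X(b)=\min_u\{\|b-A^*u\|^2+\tau^2\|u\|^2\}=\tau^2\langle b,(A^*A+\tau^2)^{-1}b\rangle,$$
and define $D_T$ likewise. Then $\mathcal D_N=D_T(h_T)+D_X(h_X)$. The function $\sqrt{D_X}$ is a norm, and
$$\tfrac12\tau^2\|b\|^2\le D_X(b)\le\|b\|^2,\qquad D_X(1)\le\tau^2.\tag{A.3}$$
Split the data into eight blocks of size $n=\lfloor N/8\rfloor$.

**Pilot fits.** We use a locally adapted cell size, in the spirit of Krieg and Sonnleitner (2024). By Markov's inequality for derivatives of polynomials, there is an integer $K=K(s,d)$ with the following property. If a cube is cut into $K^d$ equal subcubes and one point is chosen in each, the supremum of any polynomial's modulus on the cube is at most twice its maximum over those points.

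Given one block and $z\in[0,1]^d$, take the smallest dyadic cube containing $z$ whose $K^d$ subcubes all contain a data point. Let $\Delta(z)$ be its side. Fit a polynomial by least squares to $1/W_i$, using the lowest-indexed point in each subcube. Let $\hat\kappa(z)$ be its value at $z$, truncated to $[-B,B]$. If there is no such cube, set $\Delta(z)=1$ and $\hat\kappa(z)=0$. Define $\hat\mu$ in the same way from the $Y_i$.

For $l\ge1$ we have $P\{\Delta(z)>2^{-l}\}\le K^d\exp(-cn2^{-ld})$. Taylor's theorem and summation over $l$ give
$$|\hat\kappa-\kappa|\le C\Delta^s,\qquad\sup_zE\Delta(z)^{2s}\le C\tau^2,\qquad E\|\hat\mu-\mu\|^2\le C(\tau^2+\sigma^2).\tag{A.4}$$

**The estimator of $F_X$.** Compute $\hat\kappa$ and $\Gamma(t)=\int\Delta(t,x)^{2s}dx$ from one block. Let $(T_i,X_i,W_i)$ be a second block, and let $X_j'$ be the covariates of a third. For $b\in L^2(F_X)$, let $(c_i)$ minimize
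$$\mathcal C_b(c)=\int\Big\{b(x)-\sum_ic_i\hat\kappa(T_i,x)\Big\}^2dx+n\sum_ic_i^2\,\Gamma(T_i),$$
and set
$$\hat F_X(b)=\sum_ic_iW_i\hat\kappa(T_i,X_i)+\frac1n\sum_j\Big\{b(X_j')-\sum_ic_i\hat\kappa(T_i,X_j')\Big\}.$$
The $c_i$ are linear in the integrals $\int b(x)\hat\kappa(T_j,x)\,dx$. So $\hat F_X$ is a random finite signed measure.

**Lemma A.3.** *For every $b\in L^2(F_X)$, $E\hat F_X(b)=\int b\,dF_X$ and $\operatorname{Var}\hat F_X(b)\le CD_X(b)/N$.*

*Proof.* Condition on the first block and on all the $T_i$. The variables $W_i\hat\kappa(T_i,X_i)$ are then independent with means $\int\hat\kappa(T_i,\cdot)\,dF_X$. This gives conditional unbiasedness. Since $W\hat\kappa-1=W(\hat\kappa-\kappa)$, their variances are at most $C\Gamma(T_i)$. Hence
$$\operatorname{Var}\hat F_X(b)\le Cn^{-1}E\min_c\mathcal C_b(c).$$

It remains to exhibit good coefficients. Let $u$ attain $D_X(b)$. Partition the $t$-space into cubes $R$ of side comparable to $N^{-1/d}$. The expected number of $T_i$ in each is of order $N^{d_X/d}$. Apply Bernstein's inequality to the entries of the Gram matrices and take a union bound. With probability at least $1-C\tau^2$,
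$$\frac1n\sum_{T_i\in R}\mathfrak p(T_i)^2\ge\frac12\int_R\mathfrak p^2\,dF_T\quad\text{for all cubes }R\text{ and polynomials }\mathfrak p.$$
Off this event take $c=0$, which contributes at most $C\tau^2\|b\|^2\le CD_X(b)$.

On the event, let $\mathfrak p_R$ be the polynomial satisfying
$$\frac1n\sum_{T_i\in R}\mathfrak p_R(T_i)\mathfrak p(T_i)=\int_Ru\,\mathfrak p\,dF_T\quad\text{for all polynomials }\mathfrak p,$$
and take $c_i=\mathfrak p_R(T_i)/n$ for $T_i\in R$. Choosing $\mathfrak p=\mathfrak p_R$ gives $\int_R\mathfrak p_R^2\,dF_T\le4\int_Ru^2\,dF_T$. By equivalence of norms on polynomials, $n|c_i|\le U(T_i)$, where $U^2=C\int_Ru^2\,dF_T/F_T(R)$ on $R$. The function $U$ is nonrandom and $\|U\|\le C\|u\|$.

Taylor expansion in $t$ on each cube gives
$$\Big\|\sum_ic_i\kappa(T_i,\cdot)-A^*u\Big\|_\infty\le C\tau\Big(\sum_i|c_i|+\|u\|\Big).$$
Cauchy–Schwarz gives $\|\sum_ic_i(\hat\kappa-\kappa)(T_i,\cdot)\|^2\le Cn\sum_ic_i^2\Gamma(T_i)$. Finally, by (A.4) and independence of the blocks,
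$$E\Big(\sum_i|c_i|\Big)^2\le\|U\|^2,\qquad E\Big[n\sum_ic_i^2\Gamma(T_i)\Big]\le C\tau^2\|U\|^2.$$
Combining these bounds gives $E\min\mathcal C_b\le CD_X(b)$. ∎

### A.6 Proof of Theorem 7.2

Use three blocks for $\hat F_X$, three for its counterpart $\hat F_T$, and one for $\hat\mu$. With the last block set
$$\hat\psi=\iint\hat\mu\,d\hat F_T\,d\hat F_X+\frac1n\sum_iW_i\{Y_i-\hat\mu(T_i,X_i)\}.$$
Given $\hat\mu$, independence and Lemma A.3 show that $\hat\psi$ is unbiased. The second term has conditional variance at most $C(\sigma^2+\|\hat\mu-\mu\|^2)/N$. The centred first term equals
$$(\hat F_T-F_T)\Big(\int\hat\mu\,dF_X\Big)+(\hat F_X-F_X)\Big(\int\hat\mu\,dF_T\Big)+\{(\hat F_T-F_T)\otimes(\hat F_X-F_X)\}(\hat\mu).$$
By Lemma A.3 and (A.3), the first two summands have conditional second moments at most $C(\mathcal D_N+\tau^2+\|\hat\mu-\mu\|^2)/N$.

For the third, write $\hat\mu=f_1(t)+f_2(x)+f_3$, where $f_1+f_2$ is the additive projection and all three functions are bounded. Since $D_T(1),D_X(1)\le\tau^2$, the additive parts contribute at most $C\tau^2/N^2$. For $f_3$, apply Lemma A.3 to $\hat F_X$ given $\hat F_T$, and then to $\hat F_T$ for each $x$. This bounds its contribution by
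$$C\|f_3\|^2/N^2\le C(\mathcal I+\|\hat\mu-\mu\|^2)/N^2.$$
Take expectations and use (A.4). ∎

### A.7 Proof of Theorem 7.3

**Upper bound.** Let $P\in\mathcal U_N$. For every $u$,
$$|A_P^*(uf_{T,0}/f_T)-A_0^*u|\le\tau\|u\|,$$
so $D_{X,P}\le CD_{X,0}$. Splitting $\mu_0$ into its additive projection and the residual shows that $h_{X,P}-h_{X,0}$ is a bounded constant plus a function of squared norm at most $C\{\tau^2+\mathcal I(P_0)/N\}$. The same holds for $T$. By (A.3),
$$\mathcal D_N(P)\le C\{\mathcal D_N(P_0)+\tau^2+\mathcal I(P_0)/N\}.$$
Also $\mathcal I(P)\le C\{\mathcal I(P_0)+\tau^2\}$ and $\tau^2\le2\mathcal D_N(P_0)/\eta$. Theorem 7.2 now applies.

**Lower bound for the noise term.** If $\sigma>0$, keep the design of $P_0$ and take $\mathcal N(0,\sigma^2)$ errors. Compare the regressions $\mu_0$ and $\mu_0+\sigma/\sqrt N$. The two samples have Kullback–Leibler divergence $1/2$, so the two-point bound gives $c\sigma^2/N$.

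**Lower bound for the design term.** Take $Y=\mu_0(T,X)$. Operators and marginals without a superscript refer to $P_0$. By symmetry assume
$$D:=D_X(h_X)\ge\tfrac12\mathcal D_N(P_0)\ge\tfrac14\eta\tau^2.$$
Moving $F_X$ forces $\kappa$ to move, because of (3.1), and $\kappa$ is observed without error. We hide this movement among fine perturbations that preserve (3.1).

*Step 1: the direction.* Let $v^\dagger=D^{-1/2}\tau^2(A^*A+\tau^2)^{-1}h_X$. It has mean zero, and
$$\|v^\dagger\|^2+\tau^{-2}\|Av^\dagger\|^2=1,\qquad\langle h_X,v^\dagger\rangle=\sqrt D.$$
Partition the $x$-space into cubes $Q_k$ of side $\delta$, and cut each into halves $Q_k'$ and $Q_k''$. Let $v$ vanish on $Q_k''$. On $Q_k'$ let it be the polynomial for which $\int_{Q_k}(v-v^\dagger)\mathfrak p\,dF_X=0$ for all polynomials $\mathfrak p$.

Then $v$ has mean zero. Equivalence of norms on polynomials gives $\|v\|\le C$ and $\|v\|_\infty\le C\delta^{-d_X/2}$. Taylor's theorem gives
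$$|\langle f,v-v^\dagger\rangle|\le C\delta^s\|f\|_{C^s}.$$
Apply this to $h_X$ and to $\kappa_0(t,\cdot)$. Choose $\delta^{-1}=\lceil C_0N^{1/d}\rceil$ with $C_0$ large. With $w=Av$ we obtain
$$\langle h_X,v\rangle\ge\tfrac12\sqrt D,\qquad\|w\|\le C\tau,\qquad\|w\|_{C^s}\le C,\qquad\int w\,dF_T=0.$$

*Step 2: fine perturbations.* Let $|f|_\delta$ be the $C^s$ norm of $z\mapsto f(\delta z)$. It is submultiplicative up to a constant, and $\|f\|_{C^s}\le\delta^{-s}|f|_\delta$.

Take a smooth partition of unity $\chi_j(t)$ with $|\chi_j|_\delta\le C$. Each $\chi_j$ is supported in a box $R_j$ with sides between $\delta$ and $2\delta$, and the boxes have bounded overlap. Put $m_j=\tau+|\chi_jw|_\delta$. On $R_j$, the function $w$ is a polynomial plus a remainder of scaled norm at most $C\tau$. Hence $m_j\le C(\tau+\delta^{-d_T/2}\|w1_{R_j}\|)$, and
$$\sum_jm_j^2\le C\tau^2\delta^{-d_T}.\tag{A.5}$$

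Take smooth bumps $\omega_k(x)$ supported inside $Q_k''$, with $\int\omega_k\,dF_X=F_X(Q_k)$ and $|\omega_k|_\delta\le C$. Put $\omega=\sum_k\omega_k$, so that $\int\omega\,dF_X=1$ and $\omega v=0$.

For $l=1,\dots,2N+1$, take smooth bumps $\chi_{jl}$ inside $R_j$ and $\omega_{kl}$ inside $Q_k''$. Their supports are cubes of side $c\delta/l^2$, disjoint for different $l$. Normalize them so that
$$\int\chi_{jl}\,dF_T=\frac1{m_j}\int\chi_jw\,dF_T,\qquad\int\omega_{kl}\,dF_X=\int\omega_k\,dF_X.$$
Define
$$\Psi_{jkl}(t,x)=\Big\{\frac{\chi_j(t)w(t)}{m_j}-\chi_{jl}(t)\Big\}\{\omega_k(x)-\omega_{kl}(x)\}.$$
Then $|\Psi_{jkl}|_\delta\le Cl^{2d+4s}$. Each $\Psi_{jkl}$ integrates to zero in $t$ against $F_T$, and in $x$ against both $F_X$ and $vF_X$.

*Step 3: the family.* Let $\alpha_l=c_1\tau l^{-2d-4s-2}$ and $\epsilon_0=c_1N^{-1/2}$. For $|\epsilon|\le\epsilon_0$ and $|\xi_{jkl}|\le1$, keep $F_T$ and set
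$$F_X^\epsilon=(1+\epsilon v)F_X,\qquad\kappa_{\epsilon,\xi}=\kappa_0-\epsilon\,w(t)\omega(x)+\sum_{j,k,l}\alpha_l\xi_{jkl}\Psi_{jkl}.$$
Then $\int\kappa_{\epsilon,\xi}\,dF_T=1$ and $\int\kappa_{\epsilon,\xi}\,dF_X^\epsilon=1+\epsilon w-\epsilon w=1$.

Since $\delta^{-d}\asymp N$, we have $\epsilon_0\|v\|_\infty\to0$. By (A.5), $|\epsilon w\omega|_\delta\le C\epsilon_0\max_jm_j=o(\tau)$. Bounded overlap then gives
$$|\kappa_{\epsilon,\xi}-\kappa_0|_\delta\le Cc_1\tau+o(\tau).$$
For small $c_1$ and large $N$, each $\kappa_{\epsilon,\xi}\,d(F_T\otimes F_X^\epsilon)$ therefore defines a law in $\mathcal U_N$. Its stabilized weight is $1/\kappa_{\epsilon,\xi}$, and its average effect is $\psi=\psi_0+\epsilon\langle h_X,v\rangle$.

*Step 4: a direction that leaves the data unchanged.* Fix the design points $z_i=(T_i,X_i)$, and let $n_{jk}$ be the number of them in $R_j\times Q_k$. Each such point meets the support of at most one $\chi_{jl}$ and at most one $\omega_{kl}$. So there is a least index $l_{jk}\le2n_{jk}+1$ for which both bumps vanish at all these points.

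With this index, $m_j\Psi_{jkl_{jk}}=\chi_jw\omega_k$ at every $z_i$. Summing over $j$ and $k$ shows that all the values $\kappa_{\epsilon,\xi}(z_i)$ are constant along
$$\partial=\frac{\partial}{\partial\epsilon}+\sum_{j,k}\frac{m_j}{\alpha_{l_{jk}}}\frac{\partial}{\partial\xi_{jkl_{jk}}}.$$
For fixed design points, $\partial$ is a constant direction in the parameter space. The data, and hence any estimator $\tilde\psi$, are constant along it.

*Step 5: the information inequality.* We adapt the proof of the van Trees inequality (Gill and Levit, 1995) to this data-dependent direction. Give $\epsilon/\epsilon_0$ and the $\xi_{jkl}$ independent priors with density $\vartheta(y)=\cos^2(\pi y/2)$ on $[-1,1]$. The function $\mathsf I=-(\log\vartheta)''$ is positive and $\int\mathsf I\vartheta=\pi^2$.

With respect to Lebesgue measure times $(F_T\otimes F_X)^N$, the parameters and design points have joint density
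$$\mathcal J=\epsilon_0^{-1}\vartheta(\epsilon/\epsilon_0)\prod_{j,k,l}\vartheta(\xi_{jkl})\prod_i\kappa_{\epsilon,\xi}(z_i)\{1+\epsilon v(X_i)\}.$$
Both $\mathcal J$ and $\partial\mathcal J$ vanish where a line in direction $\partial$ leaves the parameter box. Truncating if necessary, assume $|\tilde\psi|\le B$. Integration by parts along these lines gives
$$E[(\tilde\psi-\psi)\,\partial\log\mathcal J]=\langle h_X,v\rangle,\qquad E(\partial\log\mathcal J)^2=-E[\partial^2\log\mathcal J].$$
By Step 4 the factors $\kappa_{\epsilon,\xi}(z_i)$ contribute nothing, so
$$-\partial^2\log\mathcal J=\frac{\mathsf I(\epsilon/\epsilon_0)}{\epsilon_0^2}+\sum_i\frac{v(X_i)^2}{\{1+\epsilon v(X_i)\}^2}+\sum_{j,k}\frac{m_j^2}{\alpha_{l_{jk}}^2}\,\mathsf I(\xi_{jkl_{jk}}).$$

The first two terms have expectation at most $CN$. Given the parameters, $n_{jk}$ is binomial with mean at most $CN\delta^d\le C$. Hence $P(l_{jk}=l\mid\epsilon,\xi)\le Ce^{-l/2}$. By (A.5), the third term has expectation at most
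$$C\delta^{-d_X}\sum_jm_j^2\sum_l\alpha_l^{-2}e^{-l/2}\le C\delta^{-d}\le CN.$$
Cauchy–Schwarz now gives
$$E(\tilde\psi-\psi)^2\ge\frac{\langle h_X,v\rangle^2}{CN}\ge\frac{c\,\mathcal D_N(P_0)}N.$$
The maximal risk over $\mathcal U_N$ is at least this Bayes risk. Together with the bound for the noise term, this proves the theorem. ∎
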